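# Strong Pointwise Consistency of Cross-Validated Nearest Neighbor Regression Estimates for Bounded or Noisy Square Integrable Responses

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of an $R^d\times R$-valued random vector $(X,Y)$ with $E|Y|<\infty$. Write $\mu$ for the distribution of $X$, and $m(x)=E(Y|X=x)$. The *$k$-nearest neighbor estimate* of $m$ is
$$m_{nk}(x)=\frac1k\sum_{i=1}^kY_i(x),$$
where $Y_i(x)$ is the response of the $i$-th closest point to $x$ among $X_1,\ldots,X_n$ in the Euclidean norm. In applications $k$ is rarely fixed in advance. Let $M_{ik}$ be the average response of the $k$ nearest neighbors of $X_i$ among the other $n-1$ points, and let $K_n$ be any measurable minimizer of
$$CV_n(k)=\frac1n\sum_{i=1}^n(Y_i-M_{ik})^2,\qquad 1\le k\le n-1.\tag{1}$$
The *cross-validated estimate* is $\hat m_n=m_{nK_n}$. It has no free parameter.

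Distance ties are broken at random, as in Devroye, Györfi, Krzyżak and Lugosi (1994). Every point, the query included, carries an independent uniform $(0,1)$ mark. Of two equidistant points, the closer one is that whose mark is closer to the mark of the query. We absorb the marks into the symbols $x$, $X_i$ and $\mu$. They play no role when $X$ has a density.

**Definition.** For a given $(X,Y)$, we call $\hat m_n$ *wpc*, *spc* or *cpc* (weakly, strongly or completely pointwise consistent) if, for almost all $x(\mu)$, $\hat m_n(x)\to m(x)$ in probability, almost surely or completely, respectively. The last means that $\sum_nP(|\hat m_n(x)-m(x)|>\varepsilon)<\infty$ for all $\varepsilon>0$. We call $Y$ *noisy* if $P(Y\ne m(X))>0$.

Devroye (1982) found the deterministic sequences $k_n$ for which $m_{nk_n}$ has these properties for all $\mu$ and all bounded $Y$. Besides $k_n/n\to0$, and subject to regularity assumptions on $k_n$, the conditions are $k_n\to\infty$, $k_n/\log\log n\to\infty$ and $k_n/\log n\to\infty$, respectively. Nothing in (1) enforces such conditions. The results on cross-validation of Li (1984), Györfi et al. (2002, Chap. 8) and Azadkia (2019) concern errors averaged over $x$.

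We prove that, whatever $\mu$ is, $\hat m_n$ is spc for every bounded $Y$ and for every noisy $Y$ with $EY^2<\infty$. No weaker moment condition suffices. The $\log\log n$ condition can nevertheless fail for $K_n$. What holds instead, for noisy square integrable $Y$, is
$$\sum_{j=1}^\infty\ \max_{2^j\le n<2^{j+1}}\frac1{K_n}<\infty\quad\text{almost surely},\tag{2}$$
and (2) describes exactly how small $K_n$ can be. The estimate need not be cpc, even for bounded $Y$. The squared error in (1) also matters: if $k$ is chosen by counting leave-one-out misclassifications, strong pointwise convergence of the discrimination rule can fail in $R^2$. For square integrable responses that are both unbounded and noise-free, we prove only that $\hat m_n$ is wpc.

The reason for (2) is that doubling the sample size lowers the risk of the optimally tuned estimate by at least a quarter of its variance term. The variance terms must therefore be summable along dyadic sample sizes. Sect. 2 contains this inequality and the other lemmas. The theorems are stated and proved in Sect. 3.

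## 2. Lemmas

Put $I_j=\{n:2^j\le n<2^{j+1}\}$, $j\ge1$. When $n$ and $j$ appear together, $n\in I_j$ unless otherwise stated. The letters $C,c$ denote positive constants that may change from line to line.

Let $U(x,y)$ be the $\mu$-measure of the set of points at least as close to $x$ as $y$ is. Because of the marks, $U(x,X)$ is uniform on $(0,1)$. Thus $B(x,s)=\{y:U(x,y)\le s\}$ has measure $s$. For an integrable $f=f(X,Y)$ that does not depend on the mark, define
$$A_sf(x)=E(f\,|\,X\in B(x,s)),\quad 0<s\le1,\qquad A_0f(x)=E(f\,|\,X=x).$$
Let $S_{nk}=S_{nk}(x)$ be the $(k+1)$-st smallest of $U(x,X_1),\ldots,U(x,X_n)$, with $S_{nn}=1$. It is beta $(k+1,n-k)$. Given $S_{nk}=s$, the $k$ nearest observations, taken in random order, are i.i.d. with the distribution of $(X,Y)$ given $X\in B(x,s)$.

When $EY^2<\infty$, put
$$V_s=A_s(Y^2)-(A_sY)^2,\qquad w(s)=\int V_s\,d\mu,\qquad b(s)=\int(A_sY-m)^2d\mu .$$
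Conditioning on $S_{nk}$ gives
$$R_n(k):=E\int(m_{nk}-m)^2d\mu=E\,b(S_{nk})+v_n(k),\qquad v_n(k):=\frac{E\,w(S_{nk})}k.\tag{3}$$
The optimal risk is $\rho_n=\min_{k\le n}R_n(k)$.

The first lemma collects known facts, in the form required by our tie-breaking rule (see Stone (1977), Devroye (1982) and Györfi et al. (2002, Chap. 6)).

**Lemma 1.** *There is a constant $\gamma=\gamma(d)$ such that:*

(i) *Almost surely, each sample point is among the $k$ nearest neighbors of at most $\gamma k$ others.*

(ii) *$\mu\{x:y\in B(x,s)\}\le\gamma s$ for all $y$ and $s$. Hence $\int A_sf\,d\mu\le\gamma Ef$ for $f\ge0$.*

(iii) *For integrable $f$ and almost all $x$, $s\mapsto A_sf(x)$ is continuous on $[0,1]$.*

*Proof of Lemma 1.* Fix $y$. Divide the points located elsewhere into finitely many cones with vertex $y$ and angular diameter less than $60^\circ$. Divide those at the location of $y$ according to whether their mark is smaller or larger than that of $y$. This gives $\gamma$ classes. If $x,x'$ are in one class and $x'$ is at least as close to $y$ as $x$ is, then $x'$ is closer to $x$ than $y$ is.

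So, in each class, only the $k$ sample points closest to $y$ can have $y$ among their $k$ nearest neighbors. Likewise, $U(x,y)\le s$ is possible only on an initial part of the class of measure at most $s$. This proves (i) and, with Fubini's theorem, (ii).

Continuity on $(0,1]$ is clear. The marks are independent of $f$, so $A_sf(x)$ is a convex combination of the averages of $f$ over an open and a closed Euclidean ball about $x$. Their common radius tends to $0$ with $s$ when $x$ is in the support. Such averages tend to $E(f|X=x)$ for almost all $x$ by Besicovitch's differentiation theorem (Mattila, 1995, Corollary 2.14).

**Lemma 2.** *(The gain from doubling the sample.) Let $EY^2<\infty$. Then $\rho_n$ is nonincreasing and tends to $0$, and*
$$v_n(k)\le4\,(R_n(k)-\rho_{2n}),\qquad1\le k\le n.\tag{4}$$
*For fixed $k$, $v_n(k)/n$ is nonincreasing in $n\ge k$. If $Y$ is noisy, there is a $w_0>0$ with $v_n(k)\ge w_0/k$ for all $n$ and $k$.*

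*Proof of Lemma 2.* Write $S=S_{nk}$ and take $N>n$. Given $S$, let $J$ be binomial $(N-n,S)$. By Bayes' formula, $S$ given $J$ is beta $(k+J+1,N-k-J)$, which is the distribution of $S_{N,k+J}$. Therefore (3) gives
$$\rho_N\le E\,R_N(k+J)=E\,b(S)+E\frac{w(S)}{k+J}=R_n(k)-\frac1kE(w(S)\psi(S)),\tag{5}$$
where $\psi(s)=E(J/(k+J)\,|\,S=s)$. In particular $\rho_N\le\rho_n$.

The function $\psi$ is nondecreasing, and so is
$$G(s)=s\,w(s)=\int\min_aE\big((Y-a)^2I_{[X\in B(x,s)]}\big)\,\mu(dx).$$
Let $S'$ be beta $(k,n-k)$, with $S'=1$ if $k=n$. Comparing densities, $E(h(S)/S)=(n/k)Eh(S')$ for $h\ge0$. Thus $v_n(k)=nk^{-2}EG(S')$. Since $S'$ decreases stochastically with $n$, $v_n(k)/n$ is nonincreasing. Two nondecreasing functions of $S'$ have nonnegative covariance, so
$$\frac1kE(w(S)\psi(S))=\frac n{k^2}E(G(S')\psi(S'))\ge v_n(k)\,E\psi(S').$$
Now take $N=2n$, and let $J'$ be binomial $(n,S')$ given $S'$. Then $EJ'=k$ and $EJ'^2\le k+k(k+1)\le3k^2$. By the Cauchy–Schwarz inequality,
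$$E\psi(S')=E\frac{J'}{k+J'}\ge\frac{(EJ')^2}{E(J'(k+J'))}\ge\frac14 .$$
Together with (5), this proves (4).

By Lemma 1(ii), $b$ and $w$ are bounded. Also $b(s)\to0$ as $s\to0$. For bounded $Y$ this follows from Lemma 1(iii), and in general by truncation, since $\int(A_sf)^2d\mu\le\gamma Ef^2$. Hence $\rho_n\le R_n(\lceil\sqrt n\rceil)\to0$.

Finally, $V_s\ge A_sf$ for $f=(Y-m(X))^2$. If $Y$ is noisy, then $A_0f(x)>0$ on a set of positive measure. For almost all such $x$, $A_sf(x)$ is continuous on $[0,1]$, and it is positive there because $sA_sf(x)$ is nondecreasing. Take $w_0=\int\inf_sA_sf\,d\mu$.

The next two lemmas concern
$$T_n(k)=n\,CV_n(k)-\sum_{i=1}^nY_i^2=\sum_{i=1}^n(M_{ik}^2-2Y_iM_{ik}).$$
We use the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). It states that a function $T$ of independent observations satisfies $\operatorname{Var}T\le\sum_aE(T-T^{(a)})^2$, where $T^{(a)}$ is any function of the observations other than the $a$-th.

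**Lemma 3.** *(Sparse bounded responses.) Let $|Y|\le1$, $P(Y\ne0)\le q$ and $\lambda=2^jq\ge1$. Then, with $C$ depending only on $d$,*
$$E\max_{n\in I_j}\max_{k<n}|T_n(k)-ET_n(k)|\le C\lambda^{7/8}.$$

*Proof of Lemma 3.* Define $M_{ik}$ and $T_n(k)$ for all $k\ge1$ by giving missing neighbors the response $0$. Let $N$ be the number of nonzero responses among the first $2^{j+1}$, so that $EN\le2\lambda$ and $EN^2\le6\lambda^2$. Let $2^j\le n\le2^{j+1}$, and define $\bar M_{ik}$ like $M_{ik}$ but with absolute responses. Then $\bar M_{ik}\le\min(1,N/k)$, and $\sum_i\bar M_{ik}\le\gamma N$ by Lemma 1(i). Also $|M_{i,k+1}-M_{ik}|\le2/k$. Hence
$$|T_n(k)|\le CN^2/k,\qquad|T_n(k+1)-T_n(k)|\le CN/k.\tag{6}$$

Fix $k$, and let $\Delta_a$ be the change in $T_n=T_n(k)$ when observation $a$ is deleted. For $i\ne a$, $M_{ik}$ changes only if $X_a$ is among the $k$ nearest neighbors of $X_i$, which we write $i\to a$. It then changes by at most $2/k$, and its old and new absolute values are at most $2\bar M_{i,k+1}$. Therefore
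$$|\Delta_a|\le3\bar M_{ak}+\frac2k\sum_{i:\,i\to a}(4\bar M_{i,k+1}+2|Y_i|).$$
It follows that $|\Delta_a|\le C$ and $\sum_a|\Delta_a|\le CN$. The Efron–Stein inequality gives $\operatorname{Var}T_n\le C\lambda$.

Let $\mathscr F_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ observations. The variables $\xi_n=T_n-E(T_n|\mathscr F_{n+1})$ are reverse martingale differences. By symmetry and the bounds on $\Delta_a$, for $n\in I_j$,
$$E\xi_n^2\le E(T_n-T_{n+1})^2\le C\lambda2^{-j},\qquad|E(T_n|\mathscr F_{n+1})-T_{n+1}|\le CN2^{-j}.$$
Doob's inequality now provides a variable $\Xi_k$ with $E\Xi_k\le C\sqrt\lambda$ such that
$$|T_n(k)-T_{n'}(k)|\le\Xi_k+CN|n-n'|2^{-j},\qquad n,n'\in I_j.\tag{7}$$

Put $\delta=\lambda^{-1/8}$. Choose at most $C/\delta$ points of $I_j$ so that each $n\in I_j$ is within $\delta2^j$ of one of them. For $k\le\lambda^2$ use the grid $\lceil(1+\delta)^i\rceil$, which has at most $C\delta^{-1}(1+\log\lambda)$ points in that range. Sum the standard deviations and the $E\Xi_k$ over these grids. Pass to arbitrary $n$ and $k\le\lambda^2$ by (6) and (7), and use the first bound of (6) for $k>\lambda^2$. The expected maximum is then at most
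$$C\delta^{-2}(1+\log\lambda)\sqrt\lambda+C\delta\lambda+C\le C\lambda^{7/8}.$$

**Lemma 4.** *(The error of cross-validation.) Let $EY^2<\infty$. There are random variables $c_n$, $e_j\ge0$ and $\varepsilon_n\ge0$ such that $\sum_jEe_j<\infty$, $\varepsilon_n\to0$ a.s., and*
$$|CV_n(k)-c_n-R_{n-1}(k)|\le e_j+\frac{\varepsilon_n}k,\qquad n\in I_j,\ 1\le k<n.\tag{8}$$
*For bounded $Y$ one can take $\varepsilon_n=0$ and $Ee_j\le C2^{-j/8}$.*

*Proof of Lemma 4.* We have $E\,CV_n(k)=E(Y-m(X))^2+R_{n-1}(k)$. So for a suitable $c_n$ the left side of (8) is $|T_n(k)-ET_n(k)|/n$. The bounded case is Lemma 3 with $q=1$.

In general, let $h_l=\min\{h\ge0:P(|Y|>h)\le2^{-l}\}$ and $Y^{(l)}=YI_{[h_l<|Y|\le h_{l+1}]}$, $l\ge0$. Then $Y=\sum_lY^{(l)}$ a.s. Writing $EY^2$ as the integral of the squared quantile function of $|Y|$ shows that $\sum_l2^{-l}h_{l+1}^2\le4EY^2$.

Let $W$ be the $n\times n$ matrix with entries $k^{-1}I_{[i\to a]}$, and put $(t_{ia})=W^TW-W-W^T$. Then $T_n(k)=\sum_{i,a}t_{ia}Y_iY_a$, and Lemma 1(i) gives
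$$|t_{ia}|\le\gamma+2,\qquad\sum_a|t_{ia}|\le2\gamma+1,\qquad0\le t_{ii}\le\gamma/k.\tag{9}$$
For $l\ge l'$, let $T^{ll'}_n(k)=\sum_{i,a}t_{ia}Y_i^{(l)}Y_a^{(l')}$, omitting the terms $i=a$ when $l=l'>j$. Those terms vanish when $l\ne l'$. Put
$$e_j^{ll'}=2^{-j}\max_{n\in I_j}\max_{k<n}|T^{ll'}_n(k)-ET^{ll'}_n(k)|.$$
Then $Ee_j^{ll'}$ is at most $Ch_{l+1}h_{l'+1}$ times each of the following:
$$2^{j-l-l'}\ \ (j<l'),\qquad2^{-l}\ \ (\text{all }j),\qquad2^{-l'-(j-l')/8}\ \ (j\ge l').$$
The first bound follows from (9) by counting pairs $i\ne a$ with $Y_i^{(l)}Y_a^{(l')}\ne0$. The second follows from the row sums in (9) by counting indices with $Y_i^{(l)}\ne0$. For the third, use polarization and apply Lemma 3, with $q=2^{-l'}$, to the responses $\frac12(Y^{(l)}/h_{l+1}\pm Y^{(l')}/h_{l'+1})$. Levels with $h_{l+1}=0$ can be ignored.

Use the first bound for $j<l'$, the second for $l'\le j<l'+8(l-l')$, and the third for larger $j$. This gives
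$$\sum_jEe_j^{ll'}\le C(1+l-l')\,2^{-(l-l')/2}\,(2^{-l/2}h_{l+1})(2^{-l'/2}h_{l'+1}).$$
Set $e_j=2\sum_{l\ge l'}e_j^{ll'}$. The Cauchy–Schwarz inequality, applied for each fixed value of $l-l'$, yields $\sum_jEe_j\le C\,EY^2$.

By (9), the omitted diagonal terms contribute at most $\varepsilon_n/k$, where
$$\varepsilon_n=\frac\gamma n\sum_{i=1}^nY_i^2I_{[|Y_i|>h_{j+1}]}+\gamma E\big(Y^2I_{[|Y|>h_{j+1}]}\big).$$
The strong law of large numbers gives $\limsup\varepsilon_n\le2\gamma E(Y^2I_{[|Y|>h_l]})$ a.s. for each $l$. Thus $\varepsilon_n\to0$ a.s.

**Lemma 5.** *(A strong law for data-dependent $k$.) Let $EY^2<\infty$. Let $\kappa_j\ge1$ be random variables, depending in any way on the data but not on $x$, with $\sum_j1/\kappa_j<\infty$ a.s. Then for almost all $x$,*
$$\max_{n\in I_j}\ \max_{\kappa_j\le k\le n}|m_{nk}(x)-A_{k/n}Y(x)|\to0\quad\text{a.s. as }j\to\infty.$$
*Here and below, an empty maximum is $0$.*

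*Proof of Lemma 5.* Define
$$H_{ns}f(x)=\frac1{ns}\sum_{i=1}^nf(X_i,Y_i)I_{[X_i\in B(x,s)]}.$$
Fix $\delta\in(0,1]$; constants may depend on $\delta$. Choose at most $C$ integers in $[2^j,2^{j+1}]$ so that each $n\in I_j$ satisfies $n^-\le n\le n^+\le(1+\delta)n^-$ for some chosen $n^-,n^+$. A *grid pair* of block $j$ is a pair $(n,s)$ with $n$ one of these integers and $s=(1+\delta)^{-i}$, $i\ge0$.

Let $D_{ns}$ be the set of $x$ for which $|H_{ns}f(x)-A_sf(x)|>\delta$ for some $f\in\{1,Y^+,Y^-\}$. Chebyshev's inequality and Lemma 1(ii) give $E\mu(D_{ns})\le C/(ns)$. Replacing one observation changes $\mu(D_{ns})$ by at most $2\gamma s$, again by Lemma 1(ii). Hence $\operatorname{Var}\mu(D_{ns})\le Cns^2$. Summing over the grid pairs of block $j$, we find
$$\sum_{ns\ge\kappa_j/8}\mu(D_{ns})\le\frac C{\kappa_j}+\sum_{ns\le j^2}|\mu(D_{ns})-E\mu(D_{ns})|+\sum_{ns>j^2}\mu(D_{ns}).$$
The last two sums have expectations at most $Cj^22^{-j/2}$ and $Cj^{-2}$. So the left side is a.s. summable in $j$. Apply the Borel–Cantelli lemma to $\mu$, and then Fubini's theorem. For almost all $x$, a.s., $x$ belongs to only finitely many of the sets on the left.

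Now let $n\in I_j$ and $\kappa_j/(2n)\le s\le1$ be arbitrary. The neighboring grid pairs satisfy $n^\pm s^\pm\ge\kappa_j/8$, and for $f\ge0$,
$$(1+\delta)^{-2}H_{n^-s^-}f\le H_{ns}f\le(1+\delta)^2H_{n^+s^+}f.$$
By Lemma 1(iii), $A_sf(x)$ is bounded and uniformly continuous in $s$. Let $\delta\to0$ along a sequence. We conclude that for almost all $x$, a.s., $H_{ns}f(x)-A_sf(x)\to0$ uniformly in this range of $(n,s)$, for $f=1$ and $f=Y$.

In particular, for large $j$, fewer than $\kappa_j$ observations fall in $B(x,\kappa_j/(2n))$. For $\kappa_j\le k\le n$, the $k$-th smallest value $s$ of $U(x,X_i)$ therefore lies in the range above. For this $s$, uniformly,
$$\frac k{ns}=H_{ns}1(x)\to1,\qquad m_{nk}(x)=\frac{H_{ns}Y(x)}{H_{ns}1(x)}=A_{k/n}Y(x)+o(1).$$

**Lemma 6.** *(Small $k$ with small variance.) Let $Y$ be bounded, and let $\theta_j\ge0$ be summable constants. Then for almost all $x$,*
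$$\max\{|m_{nk}(x)-m(x)|:\ n\in I_j,\ k\le j^2,\ v_{n-1}(k)\le\theta_j\}\to0\quad\text{a.s.}$$

*Proof of Lemma 6.* Assume $|Y|\le1$ and $j\ge5$. Almost surely $S_{nk}(x)\to0$ uniformly in $n\in I_j$ and $k\le j^2$. By Lemma 1(iii), it suffices to treat, for each $\varepsilon>0$, the events
$$F_{nk}(x)=[\,|m_{nk}(x)-A_{S_{nk}}Y(x)|>\varepsilon\,].$$
Given $S_{nk}=s$, the difference is the mean of $k$ i.i.d. centered variables, bounded by $2$ and of variance $V_s(x)$. On $F_{nk}(x)$, one of them exceeds $\varepsilon$ in absolute value, and the sum of the others exceeds $k\varepsilon-2$ in absolute value. By independence and the inequalities of Chebyshev and Hoeffding, the conditional probability is at most $CkV_s(x)e^{-ck}$. Thus
$$\int P(F_{nk}(x))\,\mu(dx)\le Ck^2e^{-ck}v_n(k).$$

For fixed $j$ and $k$, let $n_0$ be the first $n\in I_j$ with $v_{n-1}(k)\le\theta_j$, if there is one. By Lemma 2, $v_n(k)\le3\theta_j$ for all $n\ge n_0$ in $I_j$.

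We now use a device from the proof of Theorem 3 of Devroye (1982). The event $F_{nk}\setminus F_{n-1,k}$ requires $X_n$ to be among the $k+1$ nearest neighbors of $x$. By symmetry, its probability is at most $P(F_{nk})(k+1)/n$. Hence
$$\int P\Big(\bigcup_{n\in I_j,\ n\ge n_0}F_{nk}(x)\Big)\mu(dx)\le Ck^3e^{-ck}\theta_j .$$
This is summable in $k$ and $j$, and the Borel–Cantelli lemma completes the proof.

**Lemma 7.** *(The bias at the selected scale.) If $EY^2<\infty$, then $A_{K_n/n}Y(x)\to m(x)$ a.s., for almost all $x$.*

*Proof of Lemma 7.* Let $Z=\{s\in[0,1]:b(s)=0\}$. Using a countable dense subset of $Z$ and Lemma 1(iii), we see that for almost all $x$, $A_sY(x)=m(x)$ for every $s\in Z$. It suffices to show that a.s. all limit points of $K_n/n$ lie in $Z$.

By Lemmas 2 and 4, $R_{n-1}(K_n)\le\rho_{n-1}+2e_j+2\varepsilon_n\to0$ a.s. Fix such a realization, and suppose that $K_n/n\to s$ along a subsequence. The beta distributions appearing in (3) for $R_{n-1}(K_n)$ then converge weakly to the unit mass at $s$. By Fatou's lemma, $b$ is lower semicontinuous. Thus $b(s)\le\liminf R_{n-1}(K_n)=0$.

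## 3. Main Results

**Theorem 1.** *Let $\mu$ be arbitrary and $EY^2<\infty$. Then the cross-validated estimate is wpc. If in addition $Y$ is noisy or bounded, it is spc.*

*Conversely, let $\phi\ge0$ be nondecreasing with $\liminf_{t\to\infty}\phi(t)/t^2=0$. Then there is a pair $(X,Y)$ with $d=1$, $Y$ noisy and integrable, and $E\phi(|Y|)<\infty$, for which the estimate is not wpc.*

**Theorem 2.** *If $Y$ is noisy and $EY^2<\infty$, then (2) holds.*

*Conversely, let $a_j>0$ and $\sum_j1/a_j<\infty$. Then there is a pair $(X,Y)$ with $d=1$, $Y$ noisy and $|Y|\le2$, for which a.s. $\max_{n\in I_j}K_n\le a_j$ for all large $j$. For a suitable choice of $(a_j)$, the estimate is not cpc for this pair.*

For $Y\in\{0,1\}$, the *$k$-nearest neighbor rule* decides $1$ at $x$ when $m_{nk}(x)>\frac12$, and $0$ otherwise. Its local probability of error $r_n(x)$ is $1-m(x)$ in the first case and $m(x)$ in the second. The least possible value is $r^*(x)=\min(m(x),1-m(x))$. Let $K_n'$ be any measurable minimizer of the leave-one-out misclassification rate
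$$L_n(k)=\frac1n\#\{i\le n:\ Y_i\ne I_{[M_{ik}>1/2]}\},\qquad1\le k\le n-1.$$

**Theorem 3.** *With $k=K_n$, $r_n(x)\to r^*(x)$ a.s. for almost all $x$, for every distribution on $R^d\times\{0,1\}$. With $k=K_n'$ this is false. There is a distribution on $R^2\times\{0,1\}$ such that, for all $x$ in a set of measure at least $\frac12$, $r^*(x)=\frac1{400}$, while a.s. $r_n(x)=\frac{399}{400}$ infinitely often.*

*Remark 1. (The size of $K_n$.)* Let $Y$ be noisy and square integrable. By (2) and Kronecker's lemma, for every constant $M$ the blocks $I_j$ on which $K_n\le M\log n$ somewhere a.s. have density zero. The exceptional blocks can be arbitrarily bad. Given any $u_n\to\infty$, take $a_j=\min_{n\in I_j}u_n$ along a sufficiently sparse sequence, and $a_j=j^2$ elsewhere. Theorem 2 then gives a bounded noisy example with $K_n\le u_n$ infinitely often. So Theorem 1 cannot be obtained by verifying that $K_n/\log\log n\to\infty$.

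### Proof of Theorems 1 and 2

*The Sufficiency.* Put $\eta_j=\rho_{2^{j-1}}-\rho_{2^{j+2}}$. By Lemma 2, $\eta_j\ge0$, $\sum_j\eta_j\le3\rho_1$, and
$$v_{n-1}(k)\le4(R_{n-1}(k)-\rho_{n-1})+4\eta_j,\qquad n\in I_j,\ k<n.\tag{10}$$
Let $k^*$ minimize $R_{n-1}$. Since $CV_n(K_n)\le CV_n(k^*)$, (8) and (10) give
$$v_{n-1}(K_n)\le8e_j+\frac{4\varepsilon_n}{K_n}+\frac{4\varepsilon_n}{k^*}+4\eta_j.\tag{11}$$

Suppose first that $Y$ is noisy. Then $w_0/k^*\le4\eta_j$ by (10), and the left side of (11) is at least $w_0/K_n$. As soon as $\varepsilon_n\le w_0/8$, we obtain
$$\frac1{K_n}\le\frac{16e_j+12\eta_j}{w_0}.$$
This proves (2). Lemma 5 with $\kappa_j=\min_{n\in I_j}K_n$, together with Lemma 7, shows that $\hat m_n$ is spc.

For any square integrable $Y$, the same two lemmas with $\kappa_j=j^2$ give
$$(\hat m_n(x)-m(x))\,I_{[K_n\ge j^2]}\to0\quad\text{a.s., for almost all }x.\tag{12}$$
If $Y$ is bounded, then $\varepsilon_n=0$, and a.s. $e_j\le2^{-j/16}$ for all large $j$. By (11), eventually $v_{n-1}(K_n)\le\theta_j:=8\cdot2^{-j/16}+4\eta_j$. Lemma 6 and (12) show that $\hat m_n$ is spc.

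It remains to prove wpc when $Y=m(X)$ a.s. Fix $x$, put $f=|Y-m(x)|$, and let $f_{nk}$ be the average of $f$ over the $k$ nearest neighbors of $x$. Expanding the square and using Lemma 1(iii), we have, for almost all $x$,
$$\Phi(s):=\sup_{u\le s}A_u(f^2)(x)\to0\quad\text{as }s\to0.$$
Let $L$ be the least power of two with $L\ge j^2$. Since $f_{nk}\le2f_{nk'}$ for $k\le k'\le2k$,
$$\max_{k\le L}f_{nk}^2\le8\sup_{u\le S_{nL}}(A_uf(x))^2+8\sum_{k=1,2,4,\ldots,L}(f_{nk}-A_{S_{nk}}f(x))^2.\tag{13}$$
Given $S_{nk}=u\le s$, the term with index $k$ has mean at most $\Phi(s)/k$. Hence
$$P\Big(\max_{k\le L}|m_{nk}(x)-m(x)|>\varepsilon\Big)\le P(S_{nL}>s)+24\,\Phi(s)/\varepsilon^2.$$
Let $n\to\infty$ and then $s\to0$. With (12), this proves wpc.

*The Necessity.* We begin with the moment condition. Replacing $\phi(t)$ by $\phi(t)+t$ takes care of integrability. Put $h_0=n_0=1$. Choose $h_1<h_2<\cdots$ inductively so that $n_l=\lfloor h_l^2/(100h_{l-1}^2)\rfloor$ satisfies $n_l\ge4^ln_{l-1}$ and $\phi(h_l)/n_l\le2^{-l}$. Let $(X,Y)=(3^l,h_l)$ with probability $1/n_l$, $l\ge1$. Otherwise let $X=0$, and let $Y=\pm1$ with equal probabilities. Then $E\phi(|Y|)<\infty$, $m(0)=0$ and $P(X=0)\ge\frac12$.

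Take $n=n_l$. With probability tending to $1/(2e)$, exactly two observations fall at $3^l$ and none beyond. On this event, with $k=1$, these two predict each other exactly and are used by no other point. Thus $nCV_n(1)\le4nh_{l-1}^2$. For $k\ge2$, on the other hand,
$$nCV_n(k)\ge(h_l/2-h_{l-1})^2\ge16nh_{l-1}^2.$$
So $K_n=1$, and $|\hat m_n|\ge1$ at the origin. The estimate is not wpc.

We turn to the converse part of Theorem 2. Replacing $a_j$ by $\min(a_j,j^2)$, we may assume that $a_j\le j^2$. Define integers $t_j\to\infty$ by
$$a_j2^{-j}/128<2^{-t_j}\le a_j2^{-j}/64,$$
and put
$$\pi_t=10^5\sum_ja_j^{-1}(4/5)^{|t-t_j|},\qquad p_t=2^{-t}\lceil2^t\pi_t\rceil.$$
The sequence $\pi_t$ is summable, and $\pi_{t+1}/\pi_t\in[\frac45,\frac54]$. Hence $2^t\pi_t\to\infty$ and $p_t/\pi_t\to1$. Fix $t_0\ge2$ so that $p_{t+1}\le\frac32p_t$ for $t\ge t_0$, and $\sum_{t\ge t_0}p_t\le\frac12$.

Let $q_1\ge q_2\ge\cdots$ list the number $2^{-t}$ exactly $2^tp_t$ times, for each $t\ge t_0$. Put mass $q_i$ at $x_i=3^{-i}$, and the remaining mass at $0$. Let $m(x_i)=(-1)^i$ and $m(0)=0$, and let $Y-m(X)$ be an independent fair sign.

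Seen from $x_i$, the atoms come in the order $x_i,x_{i+1},\ldots$, then $0$, then $x_{i-1},\ldots,x_1$. For $s\le\frac12$, the ball $B(x_i,s)$ does not go past $0$. The alternating sum $(-1)^isA_sY(x_i)$ then equals $s$ if $s\le q_i$, and lies in $[0,q_i]$ otherwise. Also $A_sY(0)=0$. Therefore
$$g(s):=\sum_{q_i<s}q_i(1-q_i/s)^2\ \le\ b(s)\ \le\ Q(s):=\sum_{q_i<s}q_i,\qquad s\le\tfrac12.$$
Both $g$ and $Q$ are nondecreasing and tend to $0$ with $s$. For $s>\frac12$ we have $|A_sY(x_1)|\le2q_1\le\frac12$, so that $b(s)\ge q_1/4$.

If $s=2^{-t}$ with $t\ge t_0$, then $\sum_{q_i<s}q_i^2/s=\sum_{u>t}p_u2^{t-u}\le3p_t$. Hence
$$g(16s)-Q(s)\ge\big(\tfrac{15}{16}\big)^2p_t-\tfrac38p_t\ge\tfrac12p_t.\tag{14}$$

Let $j$ be large, $n\in I_j$, $a=a_j$, $s=2^{-t_j}$ and $k_0=\lfloor a/1000\rfloor$. The variable $S_{n-1,k}$ has mean $(k+1)/n$ and variance at most $(k+1)/n^2$. Its mean is at least $32s$ for $k>a$, and at most $s/2$ for $k=k_0$. Since $b,w\le4$, Chebyshev's inequality and (3) give
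$$R_{n-1}(k)\ge g(16s)-4/a\quad(k>a),\qquad R_{n-1}(k_0)\le Q(s)+8/k_0.$$
We have $8/k_0\le16000/a$ and $p_{t_j}\ge10^5/a$. By (14), $R_{n-1}(k)-R_{n-1}(k_0)\ge1/a\ge j^{-2}$ for all $k>a$. Lemma 4 now yields
$$P\Big(\max_{n\in I_j}K_n>a_j\Big)\le P(2e_j\ge j^{-2})\le Cj^22^{-j/8},\tag{15}$$
which is summable, as required.

Finally, take $a_j=i^2$ when $j=2^{i^2}$, $i\ge1$, and $a_j=j^2$ otherwise. Let $x$ be located at $0$, $j=2^{i^2}$ and $n\in I_j$. The $i^2$ nearest neighbors of $x$ all lie at $0$, except with probability $O(2^{-j})$. Their noise signs are all positive with probability $1/j$. By (15), $P(\hat m_n(x)=1)\ge1/(2j)$ for large $i$. There are $2^j$ such values of $n$, so the estimate is not cpc.

### Proof of Theorem 3

*The Sufficiency.* With $k=K_n$ we have $0\le r_n(x)-r^*(x)\le2|\hat m_n(x)-m(x)|$, and Theorem 1 applies.

*The Counterexample.* We construct points of class $1$ that see a majority of class $0$ over an arbitrarily long range of scales. A small $k$ occasionally classifies them correctly, and $L_n$ rewards this.

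Let $\alpha=1/400$, and let $u_1,u_2,u_3$ be unit vectors at angles $0^\circ,60^\circ,120^\circ$. *Shell* $i\ge1$ consists of the atoms $8^{-i}u_1,8^{-i}u_2,8^{-i}u_3$. They have masses $\alpha q_i,2\alpha q_i,(1-3\alpha)q_i$ and labels $1,0,0$. The shells are grouped into consecutive *stages*. Stage $l$ has $N_l$ shells, each with $q_i=p_l/N_l$. The origin carries the remaining mass $p_0$, and its label is $1$ with probability $\alpha$. Thus $P(Y=1)=\alpha$.

Put $p_1=\frac14$. Given $p_l$, choose $k_l$ so large that
$$10^{-k_l}\le\beta_l/4,\qquad\text{where }\beta_l=\alpha p_l3^{-k_l}.$$
Choose $k_l'$ with $e^{-k_l'/18}\le\beta_l/4$, and put $p_{l+1}=\beta_l/8$. Then $p_0\ge\frac12$ and $\sum_{l'>l}p_{l'}\le\beta_l/4$. None of these numbers depends on the $N_l$. We shall choose the $N_l$ inductively, always keeping $q_i$ nonincreasing.

Let $x=8^{-i}u_\nu$. Its squared distance to a point of shell $i'$ at angle $\vartheta$ from it is
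$$64^{-i}(1-2\tau\cos\vartheta+\tau^2),\qquad\tau=8^{i-i'}.$$
For $\tau\le\frac18$ we have $(1-\tau)^2<1-\tau+\tau^2<(1-\tau/8)^2$. So the atoms strictly closer to $x$ than the origin are $x$ itself, followed by shells $i+1,i+2,\ldots$ in this order, restricted to the rays $\nu'$ with $|\nu'-\nu|\le1$. Each restricted shell $i'$ has mass at least $3\alpha q_{i'}$. Its proportion of label $1$ is $f_\nu$, where $f_1=\frac13$, $f_2=\alpha$ and $f_3=0$. Allowing for the atom $x$ and one incomplete shell, we get
$$|A_sY(x)-f_\nu|\le2q_i/s\qquad\text{if }s\le3\alpha\sum_{i'>i}q_{i'}.\tag{16}$$

For $\nu=1$, the next mass to enter the ball is that of the origin and $8^{-i}u_2$, whose proportion of label $1$ is at most $\alpha$. This mass is not exhausted before $s=\frac12$, and $A_sY\le2\alpha$ for $s\ge\frac12$. Hence
$$A_sY(8^{-i}u_1)\le\tfrac13+2q_i/s,\qquad A_sY(0)\le2\alpha,\qquad0<s\le1.\tag{17}$$

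Fix $l$ and $N_1,\ldots,N_{l-1}$. Write $\operatorname{Lim}$ for $\limsup_{n\to\infty}\limsup_{N_l\to\infty}\sup$, the supremum being over admissible $N_{l+1},N_{l+2},\ldots$. We claim that
$$\operatorname{Lim}P(\text{some minimizer of }L_n\text{ is at least }k_l')=0.\tag{18}$$

The mean of $L_n(k)$ is the error probability of the $k$-nearest neighbor rule with $n-1$ observations. Given $S=S_{n-1,k}$, the number of votes for $1$ at $x$ is binomial $(k,A_SY(x))$. Take $k=k_l$, so that $ES\to0$. At the origin and at the finitely many atoms of earlier stages, $A_SY=m$ with probability tending to $1$. In stage $l$, (16) applies outside a set of mass at most $S/(3\alpha)+p_l/N_l$, and its error term vanishes as $N_l\to\infty$.

A binomial $(k,\frac13)$ variable exceeds $k/2$ with probability at least $3^{-k}$. A binomial $(k,\alpha)$ variable does so with probability at most $2^k\alpha^{k/2}=10^{-k}$. Counting all later stages as errors, we obtain
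$$\operatorname{Lim}EL_n(k_l)\le\alpha p_0+\alpha p_l(1-3^{-k_l})+10^{-k_l}+\frac{\beta_l}4\le\alpha(p_0+p_l)-\frac{\beta_l}2.\tag{19}$$
Replacing one observation changes $L_n(k)$ by at most $(2\gamma k+1)/n$. Hence $\operatorname{Var}L_n(k)\le Ck^2/n$.

Next, let $\Gamma$ consist of the origin and the atoms of stage $l$ on the first ray. Put
$$G_n(k)=\frac1n\#\{i:X_i\in\Gamma,\ M_{ik}>\tfrac12\}.$$
Again $\operatorname{Var}G_n(k)\le Ck^2/n$. For fixed $n$, (17) and Hoeffding's inequality give $EG_n(k)\le e^{-k/18}+o(1)$ as $N_l\to\infty$, uniformly in the later stages. For $\zeta_n=\sum_{k<n}(G_n(k)-e^{-k/18})^+$ it follows that
$$\operatorname{Lim}E\zeta_n\le\lim_{n\to\infty}\sum_k\min(e^{-k/18},Ck/\sqrt n)=0.$$
Moreover,
$$\min_{k\ge k_l'}L_n(k)\ge\frac1n\#\{i:X_i\in\Gamma,\ Y_i=1\}-\frac{\beta_l}4-\zeta_n.$$
The first term on the right has mean $\alpha(p_0+p_l)$ and variance at most $1/n$. Comparison with (19) proves (18).

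We can now choose $N_l$. Write $k'=k_l'$, and take $J$ with $(1-\alpha^{k'})^J\le2^{-l}$. By (18), we can pick first $l\le n_1<\cdots<n_J$ and then $N_l$ so that, whatever the later stages are,
$$\sum_{i\le J}P(K_{n_i}'\ge k')\le2^{-l},\qquad k'\sum_{i<J}\frac{n_i}{n_{i+1}}\le2^{-l},$$
and so that, with probability at least $1-2^{-l}$, at least $k'$ of the first $n_1$ observations lie at the origin.

Let $x$ be located at the origin. By symmetry, one of its $k'$ nearest neighbors at time $n_{i+1}$ has index at most $n_i$ with probability at most $k'n_i/n_{i+1}$. So, outside an event of probability at most $2\cdot2^{-l}$, the sets of $k'$ nearest neighbors at times $n_1,\ldots,n_J$ are disjoint and lie at the origin. Given the $X_i$, their labels are then independent. At least one of the $J$ sets carries only the label $1$, except with probability at most $2^{-l}$.

Altogether, with probability at least $1-4\cdot2^{-l}$, the rule with $k=K_n'$ decides $1$ at $x$ for some $n\ge l$. By the Borel–Cantelli lemma, it a.s. does so infinitely often. Since $m(x)=\alpha$, Theorem 3 is proved.

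*Remark 2. (Related work.)* For deterministic $k_n$ and integrable $Y$, weak pointwise consistency is due to Devroye (1981), and Walk (2008) obtained strong pointwise consistency for suitable sequences. Theorem 1 shows that choosing $k$ by (1) raises the required moment from one to two.

Li (1984) proved consistency of the cross-validated estimate in averaged squared error for smooth $m$. For fixed design and sub-Gaussian noise, Azadkia (2019) bounded the excess averaged risk of $K_n$, treating $CV_n$ as a quadratic form as we do in Lemma 4. Kpotufe (2011) obtained pointwise bounds under smoothness and dimension assumptions for a different, local choice of $k$, which has a logarithmic factor built in.

Balls of fixed mass, and the relation between the two beta distributions in Lemma 2, also appear in Györfi, Pestov, Walk and Weiss (2026). Monotonicity of an optimally tuned risk was shown for isotropic ridge regression by Nakkiran et al. (2021). The bracketing in Lemma 5 follows Etemadi (1981). The last step of Theorem 3, with its widely spaced sample sizes, follows the necessity argument of Devroye (1982). We know of no earlier form of (2) or (4).

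*Remark 3. (Global convergence.)* Theorem 1 implies that $E\int(\hat m_n-m)^2d\mu\to0$ whenever $EY^2<\infty$. To see this, use (13) with $f=|Y|I_{[|Y|>h]}$ and $L=n$, summing over $k=n$ and the smaller powers of two. The centered maximal operator of any finite Borel measure on $R^d$ is bounded on $L^2$ (Mattila, 1995, Theorem 2.19). Together with Lemma 1(ii), this gives
$$E\int\max_{k\le n}f_{nk}^2\,d\mu\le C\,Ef^2.$$
Since $|\hat m_n|\le h+\max_kf_{nk}$ for every $h$, the variables $\hat m_n(X)^2$ are uniformly integrable. The assertion now follows from wpc.

*Remark 4. (The remaining case.)* We have not decided whether $\hat m_n$ is always spc when $Y=m(X)$ is square integrable and unbounded. In that case there is no lower bound $v_n(k)\ge w_0/k$, and the exponential factor in the proof of Lemma 6 is also unavailable.

## References

1. Azadkia, M.: Optimal choice of $k$ for $k$-nearest neighbor regression. arXiv:1909.05495 (2019)
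2. Devroye, L.: On the almost everywhere convergence of nonparametric regression function estimates. Ann. Statist. **9**, 1310–1319 (1981)
3. Devroye, L.: Necessary and sufficient conditions for the pointwise convergence of nearest neighbor regression function estimates. Z. Wahrscheinlichkeitstheorie verw. Gebiete **61**, 467–481 (1982)
4. Devroye, L., Györfi, L., Krzyżak, A., Lugosi, G.: On the strong universal consistency of nearest neighbor regression function estimates. Ann. Statist. **22**, 1371–1385 (1994)
5. Efron, B., Stein, C.: The jackknife estimate of variance. Ann. Statist. **9**, 586–596 (1981)
6. Etemadi, N.: An elementary proof of the strong law of large numbers. Z. Wahrscheinlichkeitstheorie verw. Gebiete **55**, 119–122 (1981)
7. Györfi, L., Kohler, M., Krzyżak, A., Walk, H.: A Distribution-Free Theory of Nonparametric Regression. New York: Springer 2002
8. Györfi, L., Pestov, V.G., Walk, H., Weiss, R.: On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896 (2026)
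9. Kpotufe, S.: $k$-NN regression adapts to local intrinsic dimension. Advances in Neural Information Processing Systems **24**, 729–737 (2011)
10. Li, K.-C.: Consistency for cross-validated nearest neighbor estimates in nonparametric regression. Ann. Statist. **12**, 230–240 (1984)
11. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge: Cambridge University Press 1995
12. Nakkiran, P., Venkat, P., Kakade, S., Ma, T.: Optimal regularization can mitigate double descent. International Conference on Learning Representations (2021)
13. Steele, J.M.: An Efron–Stein inequality for nonsymmetric statistics. Ann. Statist. **14**, 753–758 (1986)
14. Stone, C.J.: Consistent nonparametric regression. Ann. Statist. **5**, 595–645 (1977)
15. Walk, H.: A universal strong law of large numbers for conditional expectations via nearest neighbors. J. Multivariate Anal. **99**, 1035–1050 (2008)
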